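\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{Resolution Limits for Feature Extraction from Blurred Images\\
under Spatially Varying Generalised Gaussian Models}
\author{Claude}
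\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image with independent generalised Gaussian pixels is observed through a known linear operator and Gaussian noise. Its shape and log-scale maps are unknown and have total variation at most $T$. We determine how many pixels every method must get wrong, in the worst case, when it estimates these features to a fixed small accuracy. The operator is assumed to have a large resolution length $r$, in a two-sided sense that covers pixel binning, compactly supported pulses and a class of mildly ill-posed blurs. The shapes range over a compact interval containing $[3/2,2]$, the budget $T$ is at least the image width, and only pixels above a reference brightness are counted. Up to logarithmic factors, and until it saturates at the image size, the minimax count is $Tr$ for the local standard deviation and $Tr^3$ for the shape when the dynamic range is bounded. In that case we also find the exact logarithmic factor. Without a bound on the dynamic range the counts become $Tr^2$ and $Tr^4$, because sparse bright pixels can imitate a change of texture. The upper bounds are attained by a local estimator that never reconstructs the image. In contrast, on noisy binned data, global minimisers of the unsmoothed joint maximum a posteriori criterion miss the shape of a homogeneous texture at most pixels, for all values of the hyperparameters.
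\end{abstract}

\noindent\textbf{Keywords:} Feature extraction; Image segmentation; Generalised Gaussian distribution; Total variation; Minimax rate; Speckle

\section{Introduction}

In ultrasound imaging, a tissue is often described by the distribution of its reflectivity. A common choice is the generalised Gaussian distribution (GGD), whose scale parameter reflects the strength of the echoes and whose shape parameter reflects the weight of their tails. Letting both depend on the pixel gives two feature maps, from which the tissues can be segmented. Since the reflectivity is seen only through the blur of the instrument, the maps are usually estimated together with the image. This was done with Markov chain Monte Carlo methods in \cite{Zhao,PPULA}. Chouzenoux, Corbineau, Pesquet and Scrivanti \cite{CCPS} then proposed a variational formulation, in which the shape map $p$ and the log-scale map $\beta$ are penalised by their total variation (TV). They proved that bounded sequences generated by their alternating proximal algorithm converge to critical points, and they assessed the estimated maps numerically.

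These works leave open how finely the two maps can be recovered at all. There is a classical reason for caution. Filtering brings an independent sequence closer to a Gaussian one \cite{Donoho}, and speckle becomes Gaussian when a resolution cell contains many scatterers \cite{DC}. If a cell has $r\times r$ pixels, the excess kurtosis of the data is of order $r^{-2}$. A sample kurtosis therefore needs about $r^4$ cells, which fill a square of side $r^3$. This calculation concerns one statistic in a homogeneous medium. It does not say whether a non-linear joint reconstruction can do better, nor what it costs to have an unknown scale map.

In this paper, we answer both questions for the model of \cite{CCPS}. We count the pixels, among those above a reference brightness, at which a feature is missed by more than a fixed small tolerance. Suppose that the instrument has a large resolution length $r$ in the sense of Assumptions~\ref{as:low} and~\ref{as:up}, that the shapes range over a compact interval containing $[3/2,2]$, and that $\TV(p)+\TV(\beta)\le T$ with $T$ at least the image width. Up to logarithmic factors, the minimax count is then the smaller of the number of pixels and the following quantity (Theorem~\ref{th:main}).
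\begin{center}
\begin{tabular}{lcc}
\toprule
 & bounded dynamic range & unrestricted $\beta$, as in \cite{CCPS}\\
\midrule
standard deviation & $T\,r$ & $T\,r^2$\\
shape & $T\,r^3$ & $T\,r^4$\\
\bottomrule
\end{tabular}
\end{center}
The first column shows that no deconvolution method escapes the length $r^3$. The second shows that even this length is too optimistic for the model of \cite{CCPS}. An isolated bright pixel costs little in $\TV(\beta)$, because $\beta$ is a logarithm. Roughly one such pixel in $r^4$ is enough to make a Gaussian texture statistically indistinguishable from a non-Gaussian one, although most resolution cells then contain no bright pixel.

Minimax rates for images observed in additive noise are well developed, both for boundaries \cite{KT} and for TV classes \cite{HR,SWT}. For coherent imaging, minimax bounds under Gaussian speckle were obtained in \cite{XJM}, and the Fisher information on a Rayleigh scale in B-mode data was studied in \cite{SR}. There is no shape parameter in these models. The closest statistical work on non-Gaussian coefficients is \cite{FSWW}, which estimates a single prior, common to all the coefficients of a linear model, by the method of moments and gives a matching lower bound on the sample size. To our knowledge, no minimax rate was known for a spatially varying shape observed through a blur.

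Our proofs build on several earlier ideas. The cubic lower bound needs an entropic central limit theorem with an error of order $r^{-6}$ per pixel. For a single sum, this order follows from \cite{BCG}. The high-dimensional bound of \cite{BG} gives at best $r^{-4}$ here. We obtain $r^{-6}$ for arbitrary operators by using Gaussian mixtures, whose entropy and Fisher information are studied in \cite{EG}. The quartic lower bound uses priors with matching moments \cite{LNS,WY}, combined with the frame partition theorem of \cite{MSS}. It has an analogue in regression, where a rough mean function obstructs the estimation of the variance \cite{WBCL}. As in the difference-based estimators of that work, our estimator compares neighbouring observations in order to cancel the nuisance map.

Our contributions are thus (i) a local estimator of both maps, with a non-asymptotic error bound for operators that resolve each cell; (ii) lower bounds for every operator of small leverage and every noise level, which match (i) up to constants when the dynamic range is bounded and up to a power of $\ln r$ otherwise; (iii) the amount of scale variation, up to logarithms, beyond which even a constant shape cannot be estimated; (iv) an example in which the unsmoothed joint maximum a posteriori (MAP) estimator is inconsistent.

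Section~\ref{sec:model} sets out the model and the assumptions. The estimator is described and analysed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:appl} combines them and discusses concrete operators and the MAP criterion. Section~\ref{sec:concl} concludes.

\section{Model Formulation}\label{sec:model}

\subsection{Observation Model}

The pixels form an $N\times N$ grid, and $n=N^2$. We observe
\begin{equation}\label{eq:model}
y=Kx+\omega,\qquad \omega\sim\mathcal N(0,\sigma^2\Id_m),
\end{equation}
where $K\in\R^{m\times n}$ and $\sigma\ge0$ are known. The variables $x_1,\dots,x_n,\omega$ are independent, and $x_i$ has the density
\[
t\mapsto\frac{\exp(-|t|^{p_i}e^{-p_i\beta_i})}{2e^{\beta_i}\Gamma(1+1/p_i)},\qquad p_i\in[a,b],\quad\beta_i\in\R .
\]
We fix $0<a\le3/2$ and $2\le b<\infty$. The standard deviation $s_i$ of $x_i$ and its \emph{brightness} $\chi_i$ are given by
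\begin{equation}\label{eq:chi}
\chi_i=\ln s_i=\beta_i+\frac12\ln\frac{\Gamma(3/p_i)}{\Gamma(1/p_i)} .
\end{equation}
Its excess kurtosis is $\kappa(p_i)$, where $\kappa(p)=\Gamma(5/p)\Gamma(1/p)/\Gamma(3/p)^2-3$.

\begin{lemma}\label{lem:ggd}
\begin{enumerate}[(i)]
\item The function $\kappa$ is smooth and strictly decreasing.
\item The GGD with shape $3/2$ and unit variance is the law of $\sqrt\tau\,G$, where $G\sim\mathcal N(0,1)$ and $\tau>0$ are independent. Moreover $\E\tau=1$, $\E\tau^{-1}<\infty$, and $\E\tau^j\le(Cj)^j$ for all integers $j\ge1$, with an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $D(x)=x\Gamma'(x)/\Gamma(x)$. Then $D''(x)=\sum_{j\ge0}2j(x+j)^{-3}>0$. The derivative of $t\mapsto\ln(\kappa(1/t)+3)$ is $(D(5t)+D(t)-2D(3t))/t$, which is therefore positive.

(ii) The representation follows from the complete monotonicity of $u\mapsto\exp(-u^{3/4})$; see \cite{West}. The moment of order $2j$ of the GGD is at most $(Cj)^{4j/3}$, and $\E G^{2j}\ge j!$, which bounds $\E\tau^j$. The density $f(t)=\E[(2\pi\tau)^{-1/2}e^{-t^2/(2\tau)}]$ satisfies $ct^{-1}\PP(\tau\le t^2)\le f(0)-f(t)\le Ct^{3/2}$ for $t>0$. Hence $\PP(\tau\le u)\le Cu^{5/4}$, and $\E\tau^{-1}<\infty$.
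\end{proof}

\subsection{Resolution Length}

Let $r$ be a positive integer with $2r\le N$, and fix $M\ge1$. The first assumption says that the instrument does not resolve much below the length $r$. It is the only one used for the lower bounds.

\begin{assumption}\label{as:low}
Every column $K_i$ of $K$ satisfies $K_i^\top(KK^\top+\sigma^2\Id_m)^\dagger K_i\le M/r^2$.
\end{assumption}

The left-hand side is the \emph{leverage} of pixel $i$. It is the weight of $x_i$ in its own Wiener estimate when all variances equal one. The second assumption says that the instrument does resolve the length $r$. It is the only one used for the upper bounds.

\begin{assumption}\label{as:up}
The side $N$ is a multiple of $2r$, and the grid is cut into $r\times r$ squares, called \emph{cells}. For each cell $\mathsf c$ there is $w_{\mathsf c}\in\R^m$ such that $g_{\mathsf c}=K^\top w_{\mathsf c}$ is supported in $\mathsf c$, and
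\[
\|g_{\mathsf c}\|_2=1,\qquad\|g_{\mathsf c}\|_\infty\le M/r,\qquad
\sigma^2\big(\langle w_{\mathsf c},w_{\mathsf c'}\rangle\big)_{\mathsf c,\mathsf c'}\preceq M\Id .
\]
\end{assumption}

Operators that satisfy both assumptions are given in Section~\ref{sec:examples}.

\subsection{Feature Classes and Minimax Risk}

For a map $f$ and a rectangle $W$ of pixels, let $\TV(f;W)$ be the sum of $|f_i-f_j|$ over the pairs of adjacent pixels of $W$. We write $\TV(f)$ when $W$ is the whole grid. The isotropic TV of \cite{CCPS} differs from it by a factor of at most $\sqrt2$. Joining any two pixels along a row and a column shows that, if $\bar f$ is the mean of $f$ on $W$,
\begin{equation}\label{eq:poinc}
\sum_{i\in W}|f_i-\bar f|\le(\text{longest side of }W)\cdot\TV(f;W).
\end{equation}
By \eqref{eq:chi}, the sums $\TV(p)+\TV(\beta)$ and $\TV(p)+\TV(\chi)$ are within a constant factor of each other. We fix $B\ge1$ and a tolerance $0<\eta\le1/20$.

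\begin{definition}
The unrestricted class and the class of bounded dynamic range are
\begin{align*}
\cF(T)&=\{(p,\beta)\in[a,b]^n\times\R^n:\ \TV(p)+\TV(\beta)\le T\},\\
\cF_B(T)&=\{(p,\beta)\in\cF(T):\ 0\le\chi_i\le B\text{ for all }i\}.
\end{align*}
For a feature $f\in\{\chi,p\}$, the loss of an estimate $\hat f$ and the minimax risk over a class $\cF$ are
\[
\mathcal L(\hat f,f)=\#\{i:\ s_i\ge1,\ |\hat f_i-f_i|>\eta\},\qquad
\cR_f(\cF)=\inf_{\hat f}\sup_{(p,\beta)\in\cF}\E\,\mathcal L(\hat f,f).
\]
The infimum is over all estimators based on $y$, possibly randomised.
\end{definition}

The condition $s_i\ge1$ is needed because an arbitrarily dim region is hidden by the noise. From now on, $(f,q)$ stands for $(\chi,1)$ or $(p,3)$. The letters $c$, $C$ and $r_0$ denote positive constants that depend only on $(a,b,M,B,\eta)$ and may change from line to line.

\section{A Local Estimator of the Feature Maps}\label{sec:upper}

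Assumption~\ref{as:up} is in force throughout this section.

\subsection{Proposed Algorithm}

We add to the vector $(\langle w_{\mathsf c},y\rangle)_{\mathsf c}$ an independent centred Gaussian vector with covariance $M\Id-\sigma^2(\langle w_{\mathsf c},w_{\mathsf c'}\rangle)_{\mathsf c,\mathsf c'}$. This gives \emph{independent} statistics $u_{\mathsf c}$, each equal to $\langle g_{\mathsf c},x\rangle$ plus an $\mathcal N(0,M)$ noise.

The cells are grouped into $2r\times2r$ squares, called \emph{tiles}. In each tile $Q$ we select three cells and denote their statistics by $u_Q^0$, $u_Q$ and $u_Q'$. Let $g_Q$ and $g_Q'$ be the vectors $g_{\mathsf c}$ of the last two, and set
\begin{align*}
F_Q(t)&=\cos(tu_Q)+\cos(tu_Q')-2\cos(tu_Q/\sqrt2)\cos(tu'_Q/\sqrt2),\\
\gamma_Q&=\|g_Q\|_4^4+\|g'_Q\|_4^4\in[2r^{-2},2M^2r^{-2}].
\end{align*}
The contrast $F_Q$ is modelled on P\'olya's characterisation of the normal law \cite{Polya}. Its mean vanishes when $u_Q$ and $u_Q'$ are Gaussian with the same variance. Since $|F_Q|\le4$, a bright pixel has a limited effect on it.

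Let $\ell\le N$ be a multiple of $2r$. We partition the grid into rectangular \emph{windows}, which are unions of tiles and have sides between $\ell$ and $2\ell$. Algorithm~\ref{alg} is run in each window. There, $\Phi$ is the standard normal distribution function.

\begin{algorithm}[htb]
\caption{Estimation of the features in a window $W$}\label{alg}
\begin{enumerate}
\item Set $\hat v=\big(\operatorname{median}_{Q\subset W}|u_Q^0|\,/\,\Phi^{-1}(3/4)\big)^2$ and $\hat s^2=\max\{\hat v-M,e^{-2}\}$.
\item Compute
\[
\hat\kappa=48\sqrt e\,\Big(\frac{\hat v}{\hat s^2}\Big)^2\,
\frac{\sum_{Q\subset W}F_Q(\hat v^{-1/2})}{\sum_{Q\subset W}\gamma_Q}.
\]
\item For every $i\in W$, return $\hat\chi_i=\ln\hat s$ and $\hat p_i=\kappa^{-1}\big(\operatorname{proj}_{[\kappa(b),\kappa(a)]}\hat\kappa\big)$.
\end{enumerate}
\end{algorithm}

\subsection{Error Analysis}

A tile $Q$ is called \emph{tame} if $\max_Q\chi-\min_Q\chi\le B$.

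\begin{lemma}\label{lem:tile}
Let $r\ge r_0$ and let $Q$ be tame. Denote by $v,v'$ the variances of $u_Q,u'_Q$, and put $\Delta_Q(t)=(e^{-vt^2/4}-e^{-v't^2/4})^2$.
\begin{enumerate}[(i)]
\item For every $t>0$, we have $\Delta_Q(t)\le C\,\TV(\chi;Q)/r$ and $|\E F_Q(t)-\Delta_Q(t)|\le Cr^{-2}$.
\item Let $\bar p\in[a,b]$, $\bar\chi\in\R$, $\bar s=e^{\bar\chi}$ and $\bar v=\bar s^2+M$. Suppose that the mean of $|p_i-\bar p|+|\chi_i-\bar\chi|$ over $Q$ is at most $\theta\le1$. Then
\begin{equation}\label{eq:BE}
\sup_{z\ge0}\big|\PP(|u_Q^0|\le z\sqrt{\bar v})-(2\Phi(z)-1)\big|\le C(\theta+r^{-1}).
\end{equation}
If moreover $|t^2\bar v-1|\le1/2$, then
\begin{equation}\label{eq:contrast}
\Big|\E F_Q(t)-\Delta_Q(t)-\frac{\gamma_Q\,\kappa(\bar p)\,\bar s^4}{48\sqrt e\,\bar v^2}\Big|
\le C\big(\theta+|t^2\bar v-1|+r^{-2}\big)r^{-2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=g_Q$, $g'=g_Q'$ and $s=\min_{j\in Q}s_j$, so that $s\le s_j\le e^Bs$ on $Q$.

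(i) Let $\chi_Q$ be the mean of $\chi$ on $Q$. Since $\|g\|_2=\|g'\|_2$, inequality \eqref{eq:poinc} gives
\[
|v-v'|=\Big|\sum_j(g_j^2-g_j'^2)(s_j^2-e^{2\chi_Q})\Big|
\le\frac{Cs^2}{r^2}\sum_{j\in Q}|\chi_j-\chi_Q|\le\frac{Cs^2}{r}\TV(\chi;Q).
\]
The first claim follows, because $\Delta_Q(t)\le|\ln(v/v')|\le|v-v'|/s^2$.

Let $\varphi_p$ be the characteristic function of the GGD with shape $p$ and unit variance. Uniformly in $p\in[a,b]$, we have
\begin{equation}\label{eq:cf}
\ln\varphi_p(z)=-z^2/2+\kappa(p)z^4/24+O(z^6)\qquad(z\to0).
\end{equation}
The corresponding densities form a compact subset of $L^1(\R)$. By the Riemann--Lebesgue lemma, $|\varphi_p|$ is therefore uniformly bounded away from $1$ outside any neighbourhood of $0$.

Put $z_j=tg_js_j$ and $S=\sum_jz_j^2\ge t^2s^2$, so that $\max_jz_j^2\le CS/r^2$. Suppose first that $ts\le c_0r$, with $c_0$ small. By \eqref{eq:cf}, $\prod_j\varphi_{p_j}(z_j)=e^{-S/2+E}$ with $|E|\le\min\{S/4,CS^2/r^2\}$. This product differs from $e^{-S/2}$ by at most $|E|e^{-S/4}\le Cr^{-2}$. Suppose now that $ts>c_0r$. At least $3r^2/(4M^2)$ indices satisfy $|g_j|\ge1/(2r)$, and $|z_j|\ge c_0/2$ for these. The product and $e^{-S/2}$ are then both at most $e^{-cr^2}$ in modulus. After multiplication by $e^{-Mt^2/2}$, we obtain
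\[
\sup_{t>0}\big|\E\cos(tu_Q)-e^{-vt^2/2}\big|\le Cr^{-2},
\]
and likewise for $u'_Q$. The second claim follows by independence.

(ii) All the ratios $s_j/\bar s$ with $j\in Q$ lie in $[e^{-B-1},e^{B+1}]$. Hence the variance $v$ and the fourth cumulant $k_4=\sum_jg_j^4s_j^4\kappa(p_j)$ of $u_Q$ satisfy
\begin{equation}\label{eq:cum}
|v-\bar v|\le C\theta\bar s^2,\qquad
\big|k_4-\|g\|_4^4\,\bar s^4\kappa(\bar p)\big|\le C\theta\bar s^4r^{-2}.
\end{equation}
The same holds for the other cells of $Q$. In each cell the Lyapunov ratio of $\langle g_{\mathsf c},x\rangle$ is at most $C/r$, and adding independent noise does not increase the Kolmogorov distance. Thus \eqref{eq:BE} follows from the Berry--Esseen theorem.

When $t^2\bar v\le3/2$ we have $|z_j|\le C/r$, so \eqref{eq:cf} gives $\E\cos(tu_Q)=e^{-vt^2/2}(1+k_4t^4/24+O(r^{-4}))$. We apply this to $u_Q$ and $u_Q'$, at $t$ and at $t/\sqrt2$, and find
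\[
\E F_Q(t)-\Delta_Q(t)=\frac{t^4}{24}\big(k_4e^{-vt^2/2}+k_4'e^{-v't^2/2}\big)
-\frac{t^4}{48}(k_4+k_4')e^{-(v+v')t^2/4}+O(r^{-4}).
\]
Substituting \eqref{eq:cum} proves \eqref{eq:contrast}.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:up} hold with $r\ge r_0$. Let $T\ge0$, and let $\ell$ be a multiple of $2r$ with $r^q\le\ell\le N$. Then Algorithm~\ref{alg} satisfies
\[
\E\,\mathcal L(\hat f,f)\le
\begin{cases}
CT\ell+Cn\exp(-c\ell^2/r^{2q})&\text{on }\cF_B(T),\\[2pt]
CT(\ell+r^{q+1})+Cn\exp(-c\ell^2/r^{2q})&\text{on }\cF(T).
\end{cases}
\]
\end{theorem}

\begin{proof}
We choose a small constant $\delta>0$, and then $\varepsilon>0$ and $r_0$ such that $\sqrt\varepsilon+1/r_0$ is a sufficiently small multiple of $\delta$. For a window $W$, let $T_W=\TV(p;W)+\TV(\chi;W)$, so that $\sum_WT_W\le CT$. Let $\bar p,\bar\chi$ be the means of $p,\chi$ on $W$, and put $d_i=|p_i-\bar p|+|\chi_i-\bar\chi|$ for $i\in W$.

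\emph{Discarded pixels.} We discard the windows with $T_W>\varepsilon\ell$. They cover at most $CT\ell/\varepsilon$ pixels. For the class $\cF(T)$ we also discard the windows with $T_W>\varepsilon\ell^2/r^{q+1}$, which cover at most $CTr^{q+1}/\varepsilon$ pixels. Finally we discard the pixels with $d_i>\eta/2$. By \eqref{eq:poinc} there are at most $CT\ell$ of them. In a window with $\bar\chi<-1$, every pixel with $s_i\ge1$ has now been discarded. It is therefore enough to prove, for a remaining window with $\bar\chi\ge-1$, that
\begin{equation}\label{eq:goal}
\PP(|\hat f-\bar f|>\eta/2)\le4\exp(-c\ell^2/r^{2q}).
\end{equation}

\emph{Tiles.} Such a window has $J\ge\ell^2/(4r^2)$ tiles. On $\cF_B(T)$ they are all tame. On $\cF(T)$, a tile that is not tame has $\TV(\chi;Q)>1$, so the proportion of these tiles is at most $T_W/J\le4\varepsilon r^{1-q}$. By \eqref{eq:poinc}, the mean of $d_i$ over $W$ is at most $2\varepsilon$. Hence the proportion of tiles on which the mean of $d_i$ exceeds $\sqrt\varepsilon$ is at most $2\sqrt\varepsilon$. Lemma~\ref{lem:tile}(ii) applies to all the other tame tiles with $\theta=\sqrt\varepsilon$.

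\emph{Brightness.} By \eqref{eq:BE}, the average over $Q\subset W$ of $\PP(|u_Q^0|\le z\sqrt{\bar v})$ is within $C(\sqrt\varepsilon+1/r)$ of $2\Phi(z)-1$. At $z=\Phi^{-1}(3/4)\sqrt{1\pm\delta}$, this average is therefore above $1/2+c\delta$ and below $1/2-c\delta$ respectively. Hoeffding's inequality gives
\[
\PP(|\hat v/\bar v-1|>\delta)\le2\exp(-c\delta^2J).
\]
Since $\bar s^2\ge e^{-2}$, we have $\bar v\le C\bar s^2$. On the event $|\hat v/\bar v-1|\le\delta$ it follows that $|\hat s^2/\bar s^2-1|\le C\delta$. This proves \eqref{eq:goal} for $f=\chi$.

\emph{Shape.} Let $q=3$. We condition on the variables $u_Q^0$, assume that $|\hat v/\bar v-1|\le\delta$, and put $t=\hat v^{-1/2}$. The variables $F_Q(t)$ are then independent. The tiles that are not tame contribute $O(\varepsilon r^{-2})$ to their average. Since $\ell\ge r^3$, Lemma~\ref{lem:tile}(i) gives
\[
\frac1J\sum_{Q\text{ tame}}\Delta_Q(t)\le\frac{CT_W}{rJ}\le\frac{C\varepsilon r}{\ell}\le C\varepsilon r^{-2}.
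\]
We use \eqref{eq:contrast} where it applies, and Lemma~\ref{lem:tile}(i) on the other tame tiles. This yields
\[
\Big|\frac1J\sum_Q\E F_Q(t)-\frac{\kappa(\bar p)\,\bar s^4}{48\sqrt e\,\bar v^2}\cdot\frac1J\sum_Q\gamma_Q\Big|\le C\delta r^{-2}.
\]
By Hoeffding's inequality, $J^{-1}\sum_QF_Q(t)$ is within $\delta r^{-2}$ of its mean, except with probability $2\exp(-c\delta^2J/r^4)$. In that case $|\hat\kappa-\kappa(\bar p)|\le C\delta$, because $\gamma_Q\ge2r^{-2}$. This constant $C$ does not depend on $\delta$, and $\kappa^{-1}$ is uniformly continuous on $[\kappa(b),\kappa(a)]$. So \eqref{eq:goal} holds for $f=p$ if $\delta$ is small enough.
\end{proof}

\section{Lower Bounds for Arbitrary Operators}\label{sec:lower}

In this section only Assumption~\ref{as:low} is in force. We put $h=M/r^2$ and take $r$ large enough for $h\le1$.

The data lie in the range of $\Sigma_0=KK^\top+\sigma^2\Id_m$. We work in that space, replace $y$ by $\Sigma_0^{-1/2}y$, and put $z_i=\Sigma_0^{-1/2}K_i$. Then
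\[
\sum_iz_iz_i^\top\preceq\Id,\qquad h_i:=\|z_i\|^2\le h .
\]
If the pixels are Gaussian with variances $V_i$, then
\begin{equation}\label{eq:white}
y\sim\mathcal N\Big(0,\ \Id+\sum_i(V_i-1)z_iz_i^\top\Big).
\end{equation}
The \emph{background} texture is $(p_i,s_i)=(2,1)$. The \emph{foreground} texture is $(2,2)$ if $q=1$, and $(3/2,1)$ if $q=3$. In both cases the two values of $f$ differ by at least $1/2>2\eta$. We write $\KL$ for relative entropy and $I$ for mutual information, and refer to \cite{PW} for their standard properties.

\subsection{A Relative Entropy Bound}

\begin{lemma}\label{lem:KL}
Let $P_S$ be the law of $y$ when the pixels of a set $S$ have the foreground texture and the others have the background texture. Then $\KL(P_S\|P_\varnothing)\le Ch^q|S|$.
\end{lemma}

\begin{proof}
For $q=1$, put $A=3\sum_{i\in S}z_iz_i^\top$. The relative entropy is $\frac12(\tr A-\ln\det(\Id+A))\le\frac32h|S|$.

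Let $q=3$. Take independent copies $(\tau_i)_{i\in S}$ of the variable in Lemma~\ref{lem:ggd}(ii), and put $\xi_i=\tau_i-1$, $m_2=\E\xi_i^2$ and $A=\sum_{i\in S}\xi_iz_iz_i^\top$. Given $\xi$, the law of $y$ is $\mathcal N(0,\Id+A)$. Since $\E\tr A=0$,
\begin{equation}\label{eq:golden}
\KL(P_S\|P_\varnothing)=-\tfrac12\E\ln\det(\Id+A)-I(\xi;y).
\end{equation}
We show that the leading parts of the two terms cancel.

\emph{The determinant.} Let $\psi$ be convex with $\psi(0)=0$. An eigenvalue of $\sum_id_iz_iz_i^\top$ with unit eigenvector $e$ equals $\sum_id_i\langle z_i,e\rangle^2$, and these weights sum to at most $1$. Jensen's inequality thus gives
\begin{equation}\label{eq:jensen}
\tr\psi\Big(\sum_id_iz_iz_i^\top\Big)\le\sum_ih_i\psi(d_i).
\end{equation}
The non-commutative Khintchine inequality \cite{LP} states that $\E\tr(\sum_i\epsilon_iB_i)^{2j}\le C_j\tr(\sum_iB_i^2)^j$ for symmetric matrices $B_i$ and independent random signs $\epsilon_i$. Together with symmetrisation and \eqref{eq:jensen}, it yields, for $j=2$ and $j=4$,
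\[
\E\tr A^{2j}\le C\,\E\tr\Big(\sum_{i\in S}\xi_i^2h_iz_iz_i^\top\Big)^j\le Ch^{j+1}|S| .
\]
Let $\psi_0(x)=\max\{0,-\ln(1+x)\}$. Its square is convex, so $\E\tr\psi_0(A)^2\le Ch|S|$ by \eqref{eq:jensen} and $\E\tau^{-1}<\infty$. Treating $x\ge-1/2$ and $x<-1/2$ separately, one checks that
\[
-\ln(1+x)\le-x+\frac{x^2}2-\frac{x^3}3+4x^4+16x^4\psi_0(x)\qquad(x>-1).
\]
We sum this over the eigenvalues of $A$ and take expectations. We have $\E\tr A^2=m_2\sum_{i\in S}h_i^2$ and $\E\tr A^3=\sum_{i\in S}h_i^3\,\E\xi_i^3$. By the Cauchy--Schwarz inequality, the last term contributes at most $C(h^5|S|)^{1/2}(h|S|)^{1/2}$. Therefore
\begin{equation}\label{eq:det}
-\tfrac12\E\ln\det(\Id+A)\le\frac{m_2}4\sum_{i\in S}h_i^2+Ch^3|S| .
\end{equation}

\emph{The mutual information.} The $\xi_i$ are independent, so $I(\xi;y)\ge\sum_{i\in S}I(\xi_i;y)$. Fix $i\in S$ with $h_i>0$ and put $Y=\langle z_i,y\rangle/\sqrt{h_i}$. Given $\xi$, this variable has the law $\mathcal N(0,1+D)$, where
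\[
D=\sum_{j\in S}\alpha_j\xi_j,\qquad\alpha_j=\frac{\langle z_i,z_j\rangle^2}{h_i}\in[0,h],\qquad\alpha_i=h_i,\qquad\sum_j\alpha_j\le1 .
\]
In particular, each moment of $D$ and of $Y$ is bounded by a constant. The variable $Z=\frac{h_i}2\xi_i(Y^2-1)$ satisfies
\[
\E Z=\frac{m_2h_i^2}2,\qquad
\E Z^2=\frac{h_i^2}4\E\big[\xi_i^2(2+4D+3D^2)\big]\le\frac{m_2h_i^2}2+Ch^3,\qquad\E|Z|^3\le Ch^3 .
\]
Let $\E_\otimes$ denote expectation under the product of the laws of $\xi_i$ and $y$. Then $\E_\otimes Z=0$ and $\E_\otimes Z^4\le Ch^4$. For every real $z$, we have $1+z+z^4\ge1/2$ and $\ln(1+z+z^4)\ge z-z^2/2-C|z|^3$. The Donsker--Varadhan inequality now gives
\[
I(\xi_i;y)\ge\E\ln(1+Z+Z^4)-\ln\E_\otimes(1+Z+Z^4)\ge\frac{m_2h_i^2}4-Ch^3 .
\]
Summing over $i\in S$ and inserting the result with \eqref{eq:det} into \eqref{eq:golden} completes the proof.
\end{proof}

\subsection{Imitation of a Texture by Sparse Outliers}

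We first show that leverages remain small when the pixel variances are random. We use the following theorem of Marcus, Spielman and Srivastava \cite[Corollary~1.5]{MSS}. If finitely many vectors satisfy $\sum_jz_jz_j^\top=\Id$ and $\|z_j\|^2\le h$, then for every $k\ge1$ they can be partitioned into $k$ groups such that the sum of $z_jz_j^\top$ over each group has norm at most $(k^{-1/2}+h^{1/2})^2$.

\begin{lemma}\label{lem:lev}
Let $k\ge2$ be an integer with $hk^3\le1/25$, and fix a pixel $i$. Let $(V_j)_{j\ne i}$ be independent positive variables with $\E V_j^{-1}\le C_0$, where $C_0\ge1$. Let $\Sigma$ be the covariance matrix in \eqref{eq:white} with $V_i=0$. Then $\Sigma$ is invertible and
\[
\PP\big(z_i^\top\Sigma^{-1}z_i>4C_0kh\big)\le2^{1-k}.
\]
\end{lemma}

\begin{proof}
Write $\Id-\sum_jz_jz_j^\top$ as a finite sum of matrices $zz^\top$ with $\|z\|^2\le h$, and add these vectors to the family, with variance $1$. Then $\sum_jz_jz_j^\top=\Id$ and $\Sigma=\sum_{j\ne i}V_jz_jz_j^\top$. Take the partition above. The sum $S_l$ of $z_jz_j^\top$ over the $l$-th group $\mathcal G_l$ satisfies
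\[
S_l\succeq\big(1-(k-1)(k^{-1/2}+h^{1/2})^2\big)\Id\succeq\Big(\frac1k-2\sqrt{kh}-kh\Big)\Id\succeq\frac1{2k}\Id .
\]
Consider a group that does not contain $i$. It spans the space, so $\Sigma$ is invertible. Moreover $z_i=\sum_{j\in\mathcal G_l}\alpha_jz_j$ with $\alpha_j=\langle z_j,S_l^{-1}z_i\rangle$, and $\sum_{j\in\mathcal G_l}\alpha_j^2\le2kh$. By the Cauchy--Schwarz inequality, $\langle z_i,w\rangle^2\le(w^\top\Sigma w)\sum_{j\in\mathcal G_l}\alpha_j^2/V_j$ for every $w$. Hence
\[
z_i^\top\Sigma^{-1}z_i\le\sum_{j\in\mathcal G_l}\alpha_j^2/V_j .
\]
By Markov's inequality, the right-hand side exceeds $4C_0kh$ with probability at most $1/2$. These events are independent for the $k-1$ groups that do not contain $i$.
\end{proof}

\begin{lemma}\label{lem:imit}
Let $k\ge2$ be an integer and let $r\ge Ck^3$, with $C$ large enough. There are a number $\varpi\le\min\{1/200,\,Ck^8r^{-q-1}\}$ and two laws $\Pi_0,\Pi_1$ for the pair $(p_i,s_i)$ with the following properties.
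\begin{enumerate}[(i)]
\item Under $\Pi_0$ (resp.\ $\Pi_1$), the shape is always that of the background (resp.\ foreground) texture. The brightness equals the value $\chi^*$ of that texture with probability $1-\varpi$, and $\E|\chi_i-\chi^*|\le C\varpi\ln r$.
\item Let the features of the pixels be independent, each with law $\Pi_0$, with law $\Pi_1$, or equal to the background texture. Switching one pixel from $\Pi_0$ to $\Pi_1$ changes the probability of any event determined by $y$ by at most $2^{2-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=4$ if $q=1$, and let $\tau$ be as in Lemma~\ref{lem:ggd}(ii) if $q=3$. Put
\[
j_0=\frac{q+1}2,\qquad C_0=1+2\E\tau^{-1},\qquad H=\frac1{32C_0kh}.
\]
Thus $H$ is of order $r^2/k$, and $H/k^2$ is as large as we wish. Fix $A\ge1$ with $\PP(1\le\tau\le A)>0$. Let $U$ be uniform on $[1,H]$ and independent of $\tau$. The law of $U\tau$ has a density, which is at least $c/H$ on $[A,H]$.

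\emph{Matching the moments.} The Legendre polynomials of $[A,H]$ are
\[
L_l(x)=\sum_{j=0}^l(-1)^j\binom lj\binom{l+j}j\Big(\frac{x-A}{H-A}\Big)^j .
\]
They are bounded by $1$ and orthogonal on $[A,H]$, with squared norms $(H-A)/(2l+1)$. On this interval, define
\[
\varrho(x)=\frac1{H-A}\sum_{l<k}(2l+1)\big(\E L_l(\tau)-L_l(1)\big)L_l(x).
\]
Then $\int_A^HP\varrho=\E P(\tau)-P(1)$ for every polynomial $P$ of degree less than $k$. In particular $\int_A^H\varrho=0$.

For $l<k$ we have $\binom lj\binom{l+j}j\le k^{2j}/(j!)^2$. The difference $\E(\tau-A)^j-(1-A)^j$ vanishes for $j<j_0$, and its modulus is at most $C^jj!$ by Lemma~\ref{lem:ggd}(ii). Therefore
\[
|\E L_l(\tau)-L_l(1)|\le\sum_{j\ge j_0}\Big(\frac{Ck^2}H\Big)^j\le C\Big(\frac{k^2}H\Big)^{j_0},
\qquad\|\varrho\|_\infty\le\frac{Ck^2}H\Big(\frac{k^2}H\Big)^{j_0}.
\]
Set $\varpi=C'k^2(k^2/H)^{j_0}$, with $C'$ so large that $|\varrho|$ is at most $\varpi$ times the density of $U\tau$. Since $\varpi\le Ck^{2+3j_0}r^{-2j_0}$, it satisfies the stated bounds. The measures
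\[
\mu_0=(1-\varpi)(\delta_1+\varrho\,dx)+\varpi\law(U\tau),\qquad
\mu_1=(1-\varpi)\law(\tau)+\varpi\law(U\tau)
\]
are probability measures with the same moments of every order less than $k$. The non-atomic part of $\mu_0$ is at most $2\varpi\law(U\tau)$. In particular $\int x^{-1}d\mu_0$ and $\int x^{-1}d\mu_1$ are at most $C_0$.

\emph{The two laws.} Under $\Pi_0$, let $p_i=2$ and $s_i^2\sim\mu_0$. Under $\Pi_1$, take the foreground texture and, with probability $\varpi$, multiply its variance by $U$. Property (i) holds because $\E|\ln\tau|<\infty$ and $0\le\ln U\le C\ln r$. Under $\Pi_0$ and $\Pi_1$, the pixel $x_i$ is distributed as $\sqrt{V_i}\,G$, with $V_i\sim\mu_0$ and $V_i\sim\mu_1$ respectively.

\emph{Switching one pixel.} Let $\phi_t$ be the density of $\mathcal N(0,1+t)$. For $0\le t<1$, its Hermite expansion is
\[
\phi_t=\sum_{l\ge0}t^le_l,\qquad e_l=\frac{\mathrm{He}_{2l}\,\phi_0}{2^ll!},\qquad\|e_l\|_{L^1}\le\frac{\sqrt{(2l)!}}{2^ll!}\le1 .
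\]
It follows that
\begin{equation}\label{eq:taylor}
\Big\|\phi_t-\sum_{l<k}t^le_l\Big\|_{L^1}\le(4t)^k\qquad\text{for all }t\ge0 .
\end{equation}
Indeed, the left-hand side is at most $2t^k$ if $t\le1/2$, and at most $1+\sum_{l<k}t^l\le(k+1)(2t)^k$ otherwise.

We condition on $(V_j)_{j\ne i}$ and put $\vartheta=z_i^\top\Sigma^{-1}z_i$, with $\Sigma$ as in Lemma~\ref{lem:lev}. Given $V_i$ as well, $y\sim\mathcal N(0,\Sigma+V_iz_iz_i^\top)$. An invertible linear map that does not depend on $V_i$ turns this law into the product of $\mathcal N(0,1+\vartheta V_i)$ and a standard Gaussian law. The moments of $\mu_0$ and $\mu_1$ match, so \eqref{eq:taylor} shows that the $L^1$ distance between the two mixtures over $V_i$ is at most
\[
\int(4\vartheta x)^k\,d|\mu_1-\mu_0|(x)\le(4\vartheta)^k\big(\E\tau^k+1+H^k\big)\le3(4\vartheta H)^k .
\]
By Lemma~\ref{lem:lev}, $4\vartheta H\le1/2$ except with probability $2^{1-k}$. The probability of any event thus changes by at most $\frac32\,2^{-k}+2^{1-k}\le2^{2-k}$.
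\end{proof}

\subsection{From Pixels to Maps}

For $T>0$, define the length
\begin{equation}\label{eq:ell}
\ell_q=r^q\sqrt{\ln\Big(e+\frac n{Tr^q}\Big)} .
\end{equation}

\begin{theorem}\label{th:lower}
Let $K$ and $\sigma\ge0$ satisfy Assumption~\ref{as:low} with $r\ge r_0$, and let $T\ge N$. Then
\[
\cR_f(\cF_B(T))\ge c\min\{n,T\ell_q\},\qquad
\cR_f(\cF(T))\ge c\min\Big\{n,\frac{Tr^{q+1}}{(\ln r)^9}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\ell^\circ=\ell_q$ for the first bound and $\ell^\circ=r^{q+1}/(\ln r)^9$ for the second. We choose a small constant $c_2\le1$, then a small constant $c_1\le c_2$, and then $r_0$. We may assume that $T\le c_1n$, since the risks increase with $T$ and the bounds are already of order $n$ at $T=c_1n\ge N$. Put
\[
\ell=\lfloor c_1\min\{\ell^\circ,n/T\}\rfloor,\qquad\nu=\lfloor c_2T/\ell\rfloor .
\]
Then $1\le\ell\le c_1N$, $\nu\ge1$ and $\nu\ell^2\ge c\min\{n,T\ell^\circ\}$. The grid contains at least $n/(4\ell^2)$ disjoint squares of side $\ell$, hence at least $\nu D$ of them, where $D=\lfloor n/(4T\ell)\rfloor\ge4$. We show that each risk is at least $\nu\ell^2/8$.

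Given an estimator, label each pixel as foreground or background according to the value of $f$ that is nearer to $\hat f_i$. A pixel that has one of the two textures and receives the wrong label contributes to the loss.

\emph{Bounded dynamic range.} Form $\nu$ groups of $D$ squares. Choose one square uniformly in each group, independently. Give the chosen squares the foreground texture, and all other pixels the background texture. These maps have total variation at most $C\nu\ell\le T$, so they lie in $\cF_B(T)$.

Put $X=n/(Tr^q)$ and $L=\ln(e+X)$. We have $n/(T\ell)\ge c_1^{-1}\max\{1,X/\sqrt L\}$, and this maximum is at least an absolute constant times $e^{L/2}$. Hence $\ln D\ge L/2$ if $c_1$ is small. By Lemma~\ref{lem:KL}, the mutual information between the $\nu$ choices and $y$ is at most
\[
C\nu\ell^2r^{-2q}\le Cc_1^2\nu L\le\tfrac14\nu\ln D .
\]
By independence, the same bound holds for the sum of the informations on the individual choices. By Fano's inequality, any decoder is then wrong in at least $\nu(1-1/4-\ln2/\ln D)\ge\nu/4$ groups on average. Let the decoder pick, in each group, a square with the most foreground labels. If it is wrong, the picked square and the true square together contain at least $\ell^2$ wrong labels. The risk is thus at least $\nu\ell^2/4$.

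\emph{Unrestricted class.} We apply Lemma~\ref{lem:imit} with $k=\lceil8\log_2r\rceil+3$. Take $\nu$ disjoint squares and attach an independent fair bit to each. Given the bits, draw the features of the pixels of each square independently from $\Pi_0$ or $\Pi_1$, according to its bit. All other pixels have the background texture.

Changing one bit switches $\ell^2\le r^8$ pixels. It therefore changes the probability of any event determined by $y$ by at most $r^82^{2-k}\le1/2$. Consequently, the label of each pixel in a square disagrees with the bit with probability at least $1/4$. The pixel has the texture named by the bit except with probability $\varpi$. The part of the loss that comes from the squares thus has expectation at least $(1/4-\varpi)\nu\ell^2$, and it never exceeds $\nu\ell^2$.

Since $\ell\varpi\ln r\le C$, Lemma~\ref{lem:imit}(i) gives
\[
\E\big[\TV(p)+\TV(\beta)\big]\le C\nu(\ell+\ell^2\varpi\ln r)\le C\nu\ell\le Cc_2T .
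\]
For small $c_2$, the random maps fall outside $\cF(T)$ with probability at most $1/16$. The risk over $\cF(T)$ is therefore at least $(1/4-\varpi-1/16)\nu\ell^2\ge\nu\ell^2/8$.
\end{proof}

\section{Application to Feature Extraction}\label{sec:appl}

\subsection{Minimax Rates}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:low} and~\ref{as:up} hold with $r\ge r_0$, and let $T\ge N$. Let $(f,q)$ be $(\chi,1)$ or $(p,3)$, and let $\ell_q$ be given by \eqref{eq:ell}. Then
\[
c\min\{n,T\ell_q\}\le\cR_f(\cF_B(T))\le C\min\{n,T\ell_q\},
\]
and
\[
c\min\Big\{n,\,T\Big(\ell_q+\frac{r^{q+1}}{(\ln r)^9}\Big)\Big\}\le\cR_f(\cF(T))\le C\min\big\{n,\,T(\ell_q+r^{q+1})\big\}.
\]
The constants $c$, $C$ and $r_0$ depend only on $(a,b,M,B,\eta)$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower} and the inclusion $\cF_B(T)\subset\cF(T)$. For the upper bounds, note that the loss is always at most $n$. Let $\ell$ be the least multiple of $2r$ above $C_1\ell_q$, with $C_1$ large. If $\ell>N$, then $T\ell_q\ge cn$ and there is nothing to prove. Otherwise Theorem~\ref{th:upper} applies, and $n\exp(-c\ell^2/r^{2q})\le Tr^q$.
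\end{proof}

\begin{remark}[Segmentation]
If $f$ takes known values that are more than $2\eta$ apart, rounding $\hat f$ gives a segmentation whose errors, among pixels with $s_i\ge1$, are counted by the loss. The lower bounds on $\cF_B(T)$ use only two known textures, so they also hold for two-class segmentation. Two tissues are thus much harder to separate when they differ in shape alone than when they differ in brightness.
\end{remark}

\begin{remark}[The map $\beta$]
The log-scale obeys the same bounds as the shape. The upper bounds follow from \eqref{eq:chi}, on estimating $\chi$ and $p$ with a smaller tolerance. The lower bounds hold because, for $q=3$, the values of $\beta$ in the two textures differ by $\frac12\ln(2/\Gamma(2/3))>0.19>2\eta$.
\end{remark}

The length $r^4$ does not come from the boundaries of the shape map. It appears even when a single number has to be estimated from the whole image.

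\begin{corollary}\label{cor:const}
Let $r\ge r_0$. Consider the elements of $\cF(T)$ with a constant shape and with $s_i\ge1$ on at least $3n/4$ pixels.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:up}, if $N\ge Cr^3$ and $T\le cn/r^4$, some estimator finds the shape within $\eta$ with probability at least $0.9$, for all these elements.
\item Under Assumption~\ref{as:low}, if $r\ge C(\ln n)^3$ and $T\ge Cn(\ln n)^9/r^4$, every estimator misses the shape by more than $\eta$ with probability at least $0.4$, for one of these elements.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Theorem~\ref{th:upper} with $\ell=C_1r^3$, where $C_1$ is a large even integer. If $c$ is small, the expected loss is at most $n/40$. With probability at least $0.9$ the loss is then less than $n/4$. In that case more than half of the $\hat p_i$ are within $\eta$ of the shape, and so is their median.

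(ii) Apply Lemma~\ref{lem:imit} with $q=3$ and $k=\lceil\log_2(100n)\rceil$. Draw all the pixels from $\Pi_0$, or all from $\Pi_1$, according to a fair bit. The shape is then $2$ or $3/2$. The two laws of $y$ differ by at most $n2^{2-k}\le0.04$ on every event, so every estimator fails with probability at least $0.48$. By Markov's inequality, the maps leave the class with probability at most $Cn\varpi(\ln r)/T+4\varpi\le0.04$.
\end{proof}

\subsection{Examples of Operators}\label{sec:examples}

In the following examples $N$ is a multiple of $2r$, convolutions are periodic, and $r$ is large. Both assumptions hold with a constant $M$ that does not depend on $r$ or $N$.

\paragraph{Binning.} Let $K$ have one row per cell, equal to $r^{-1}$ times the indicator of the cell, and let $0\le\sigma\le1$. Then $KK^\top=\Id$, and the assumptions hold with $M=1$ and the canonical basis as $(w_{\mathsf c})$. The limits of Theorem~\ref{th:main} therefore persist without any noise.

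\paragraph{Compactly supported pulses.} Let $\Psi\ne0$ be a fixed continuous function, possibly oscillating, with support in $(0,1/2)^2$. Let $K$ be the convolution with $\mathsf k_j=r^{-2}\Psi(j/r)$, and fix $\sigma>0$. This describes a fixed instrument with about $r^2$ scatterers per resolution cell. By convergence of Riemann sums, both $\mathsf k$ and its autocorrelation $\mathsf a$ have Euclidean norm of order $1/r$. The leverages are at most $\|\mathsf k\|^2/\sigma^2$, which gives Assumption~\ref{as:low}. For Assumption~\ref{as:up}, take as $w_{\mathsf c}$ suitable translates of $\mathsf k/\|\mathsf a\|$. They have disjoint supports and bounded norms. The vectors $g_{\mathsf c}$ are translates of $\mathsf a/\|\mathsf a\|$, which fits in a cell, and $\|\mathsf a\|_\infty\le\|\mathsf k\|^2$.

\paragraph{Mildly ill-posed blurs.} Let the transfer function of $K$ have modulus within constant factors of $(1+\rho|\xi|)^{-\gamma}$ on $[-\pi,\pi]^2$, where $\gamma>1$. Let $0<\sigma\le1$, and let $r$ be within a constant factor of $\rho\sigma^{1/\gamma}$. Each leverage is at most a constant times the average of $\min\{1,(r|\xi|)^{-2\gamma}\}$ over the discrete frequencies, which is $O(r^{-2})$. For $g_{\mathsf c}$, sample a fixed smooth bump supported inside the cell and normalise it. Put $w_{\mathsf c}=K^{-\top}g_{\mathsf c}$. Let $\Delta$ be the discrete Laplacian and $g=\sum_{\mathsf c}\alpha_{\mathsf c}g_{\mathsf c}$. Comparing symbols gives
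\[
\sigma^2\|K^{-\top}g\|^2\le C'\big\langle g,\big(\Id+(-r^2\Delta)^{\lceil\gamma\rceil}\big)g\big\rangle\le C''\|\alpha\|^2 ,
\]
since $(-r^2\Delta)^{\lceil\gamma\rceil}g_{\mathsf c}$ is supported in $\mathsf c$ and has bounded norm. Here $M$ depends on neither $\rho$ nor $\sigma$.

\subsection{The Joint MAP Criterion}

For $\sigma>0$, the MAP criterion of \cite{CCPS} is the following function on $\R^n\times[a,b]^n\times\R^n$:
\begin{multline}\label{eq:MAP}
\Theta(x,p,\beta)=\frac{\|y-Kx\|^2}{2\sigma^2}+\lambda\TV(p)+\zeta\TV(\beta)\\
+\sum_i\Big(|x_i|^{p_i}e^{-p_i\beta_i}+\ln\Gamma\Big(1+\frac1{p_i}\Big)+\beta_i+\frac{(\beta_i-\mu_\beta)^2}{2\sigma_\beta^2}\Big).
\end{multline}
Either version of TV may be used below. Let $t_0\approx1.4616$ be the minimiser of $\Gamma$ on $(0,\infty)$. The function $p\mapsto\ln\Gamma(1+1/p)$ has the unique minimiser $p_\flat=\min\{b,1/(t_0-1)\}\ge2$ on $[a,b]$.

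\begin{proposition}\label{prop:MAP}
For all $\lambda,\zeta\ge0$, $\mu_\beta\in\R$ and $\sigma_\beta>0$, every global minimiser $(\hat x,\hat p,\hat\beta)$ of \eqref{eq:MAP} satisfies
\[
\#\{i:|\hat p_i-p_\flat|>\eta\}\le C\|y\|^2/\sigma^2 .
\]
In particular, for binning with $\sigma=1$ and the homogeneous texture $(p_i,s_i)=(3/2,1)$, we have $\E\,\mathcal L(\hat p,p)\ge(1-Cr^{-2})\,n$.
\end{proposition}

\begin{proof}
Consider the point with $x=0$, $p_i=p_\flat$ and $\beta_i=\mu_\beta-\sigma_\beta^2$ for all $i$. It simultaneously minimises the coupling terms, the Gamma terms, the quadratic polynomials in $\beta_i$ and the TV terms. Comparing the minimiser with this point gives
\[
\sum_i\big(\ln\Gamma(1+1/\hat p_i)-\ln\Gamma(1+1/p_\flat)\big)\le\frac{\|y\|^2}{2\sigma^2}.
\]
Each summand is non-negative, and it is at least $c$ when $|\hat p_i-p_\flat|>\eta$. In the example, $\E\|y\|^2=2n/r^2$ and $p_\flat-3/2>2\eta$.
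\end{proof}

For fixed large $r$ and $T=N\to\infty$, the minimax proportion of errors tends to zero by Theorem~\ref{th:main}, whereas that of the MAP estimator stays close to one. Proposition~\ref{prop:MAP} concerns global minimisers of the unsmoothed criterion. The algorithm of \cite{CCPS} computes critical points of a smoothed criterion, and for these we claim only the lower bounds of Theorem~\ref{th:lower}.

\section{Conclusions}\label{sec:concl}

We have determined the accuracy with which spatially varying generalised Gaussian features can be extracted, for instruments that satisfy Assumptions~\ref{as:low} and~\ref{as:up} with a large resolution length $r$. Up to logarithmic factors, each unit of total variation costs $r$ pixels of the brightness map and $r^3$ pixels of the shape map when the dynamic range is bounded. It costs $r^2$ and $r^4$ pixels when only the total variation of the log-scale is controlled. A local estimator attains these orders. In the worst case, recovering the image jointly with the features can thus improve only constants, or a power of $\ln r$ in the unrestricted class.

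Three points remain open. The exact power of $\ln r$ in the unrestricted class is unknown. For Gaussian or strictly band-limited blurs, the lower bounds apply, but Assumption~\ref{as:up} need not hold and we have not proved matching upper bounds. Finally, our constants are not explicit, so the results do not predict the error for a particular probe.

\end{document}
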